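\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\Xd}{X^{\dagger}}

\title{\bf A Factorization-Based Proof of the Total Uncertainty Theorem for Sketched Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sketched regression estimator is random for two reasons: the responses are noisy, and the data are compressed at random. Chi and Ipsen determined its total expectation and variance for arbitrary sketching schemes, including those that lose rank. Their proof computes the moments for a fixed sketch and then recombines them. Can the total moments be obtained directly?

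We show that they can. The centered estimator is the product of a matrix that depends only on the sketch and an isotropic vector that depends only on the noise. Its variance is therefore the expected Gram matrix of the first factor, and the theorem follows from one block multiplication. The conditional formulas become special cases. The factorization also shows exactly when the moments exist, and it corrects a formula for the predictive risk.
\end{abstract}

\section{Introduction}

Sketching replaces a tall regression problem by a smaller one whose rows are random samples or random combinations of the original rows. The solution then carries both model-induced and algorithm-induced uncertainty. The main result of Chi and Ipsen, their \emph{total uncertainty theorem} \cite[Section 4.3]{CI}, expresses the expectation and variance of this solution in terms of two random projectors. It restricts neither the distribution of the sketching matrix nor the rank of the sketched design.

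We prove this theorem in full generality from a single factorization. Appending a constant to the noise vector places the fluctuation due to rank deficiency and the fluctuation due to noise side by side, as columns of one matrix. Both contributions to the variance then come from the same product. The argument needs no conditional moments, no variance decomposition formula, and no lemma from \cite{CI}.

\subsection{Related work}

Statistical analyses of sketched regression can be grouped by their treatment of the sketch. Some approximate its effect, through Taylor expansions \cite{MMY} or asymptotics \cite{DL}. Others give exact expressions for a fixed sketch \cite[Lemma 1]{RM}. For Gaussian sketches, the total variance is derived from the law of total variance in \cite[Section 5]{AAR} and, recently, in \cite{DDG}. The closest work is \cite{CI}, to which the theorem and its projectors are due. Its oblique projector is a variant of the one in \cite[(11)]{RM}.

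Our ingredients are classical. Splitting a linear estimator into signal and noise is standard, and appending a constant coordinate is the usual way to absorb an intercept. Isotropic vectors are reviewed in \cite[Section 5.2.5]{V}, and exact variances of products of random variables are derived in \cite{G,BG}. Our contribution is to combine these devices into a shorter proof.

\subsection{Overview}

Section~\ref{s:setup} describes the setting. The whole proof consists of Lemma~\ref{l:factor} in Section~\ref{s:factor} and the computation in Section~\ref{s:total}. The rest of Section~\ref{s:unc} covers conditioning and the existence of moments, and Section~\ref{s:risk} covers mean squared errors.

\section{Sketched Linear Regression}\label{s:setup}

We first record the one fact about independence that the proof needs, and then define the two regression problems.

\subsection{Preliminaries}

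We write $A^\dagger$ for the Moore--Penrose inverse, $I$ for the identity, $e_1$ for the first coordinate vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. For every $A$, the matrices $A^\dagger A$ and $AA^\dagger$ are orthogonal projectors. An expectation \emph{exists} if all entries are absolutely integrable, and $\Var$ denotes the covariance matrix.

Let a random matrix $M$ be independent of a random vector $z$ with finite second moments. By Fubini's theorem,
\begin{equation}\label{e:avg}
\E[Mz]=\E\big[M\,\E[z]\big]
\qquad\text{and}\qquad
\E[Mzz^TM^T]=\E\big[M\,\E[zz^T]\,M^T\big].
\end{equation}
In each identity, the right side exists whenever the left side does. For square-integrable $M$, this is just the rule $\E[UV]=\E[U]\,\E[V]$ for independent scalars, applied term by term.

\subsection{The exact problem and solution}

Fix $X\in\R^{n\times p}$ of rank $p$, so that $\Xd X=I$. For $\beta_0\in\R^p$ and $\sigma>0$, the model is
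\[
y=X\beta_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I).
\]
The minimizer of $\|y-X\beta\|_2$ is $\bh\equiv\Xd y$, and the hat matrix is $P_X\equiv X\Xd$. Outside Section~\ref{s:exist}, we use only $\E[\epsilon]=0$ and $\E[\epsilon\epsilon^T]=\sigma^2I$.

\subsection{The sketched problem and solution}

Let $S\in\R^{r\times n}$, with $r\ge1$, be a random matrix of any distribution that is independent of $\epsilon$. Independence is implicit in \cite{CI}, where the moments of $y$ given $S$ are replaced by their unconditional values. The sketched problem
\begin{equation}\label{e:sketch}
\min_{\beta\in\R^p}\|S(y-X\beta)\|_2^2
\end{equation}
has $\bt\equiv(SX)^\dagger Sy$ as its solution of least norm. The \emph{oblique projector} and \emph{bias projector} of \cite{CI} are
\[
P\equiv X(SX)^\dagger S
\qquad\text{and}\qquad
P_0\equiv(SX)^\dagger(SX).
\]
Since $P_0$ is an orthogonal projector, it is bounded and has moments of all orders. The exact problem is the case $S=I$, in which $\bt=\bh$, $P=P_X$, and $P_0=I$.

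\section{A Factorization-Based Approach}\label{s:factor}

The sketched solution is an affine function of the noise. One additional coordinate makes it a linear function.

\begin{lemma}[Sketch--noise factorization]\label{l:factor}
For every fixed $c\in\R^p$, the solution of \eqref{e:sketch} satisfies
\[
\bt-c=M_c\,z,
\qquad\text{where}\quad
M_c\equiv\begin{bmatrix}P_0\beta_0-c & \ \sigma\Xd P\end{bmatrix}
\quad\text{and}\quad
z\equiv\begin{bmatrix}1\\ \epsilon/\sigma\end{bmatrix}.
\]
The two factors are independent, $\E[z]=e_1$, and $\E[zz^T]=I$.
\end{lemma}

\begin{proof}
Since $\Xd P=(SX)^\dagger S$, we have $\bt=(SX)^\dagger S(X\beta_0+\epsilon)=P_0\beta_0+\Xd P\epsilon$. The other claims restate the assumptions on $\epsilon$.
\end{proof}

Lemma~\ref{l:factor} shows that $z$ is \emph{isotropic}: as far as second moments are concerned, the constant $1$ behaves like one more noise coordinate. Moreover, the center $c$ affects only the first column of $M_c$, so we can center before taking any second moment.

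\section{Total and Conditional Uncertainties}\label{s:unc}

We prove the total uncertainty theorem in Section~\ref{s:total}, deduce its conditional forms in Section~\ref{s:cond}, and examine its hypotheses in Section~\ref{s:exist}.

\subsection{Total expectation and variance}\label{s:total}

\begin{theorem}[Total uncertainty, Chi and Ipsen \cite{CI}]\label{t:total}
The solution of \eqref{e:sketch} satisfies
\begin{align*}
\E[\bt]&=\beta_0-(I-\E[P_0])\beta_0,\\
\Var[\bt]&=\Var[\bh]+\sigma^2\Xd\big(\E[PP^T]-P_X\big)(\Xd)^T+\Var[P_0\beta_0].
\end{align*}
Each identity holds whenever the moment on its left exists.
\end{theorem}

\begin{proof}
Take $c=\E[P_0]\beta_0$ in Lemma~\ref{l:factor}, so that the first column of $M\equiv M_c$ has mean zero. By \eqref{e:avg}, $\E[\bt-c]=\E[Me_1]=0$, which is the first identity. By \eqref{e:avg} again,
\begin{equation}\label{e:gram}
\Var[\bt]=\E[Mzz^TM^T]=\E[MM^T]=\Var[P_0\beta_0]+\sigma^2\Xd\,\E[PP^T]\,(\Xd)^T.
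\end{equation}
Here $\E[PP^T]$ exists because $\E[MM^T]$ does and $P=X(\Xd P)$. For $S=I$, equation \eqref{e:gram} reads $\Var[\bh]=\sigma^2\Xd P_X(\Xd)^T$. Subtracting this from \eqref{e:gram} gives the second identity.
\end{proof}

The proof shows that the total variance is one expected Gram matrix. The first column of $M$ supplies the variance due to rank deficiency, and the other $n$ columns supply the variance due to noise. This simplifies the earlier arguments in the following respects.

\begin{enumerate}
\item First, the computation has one stage. The proof in \cite{CI} establishes a separate theorem on the moments given $S$, and then averages them.

\item Second, no terms are introduced only to be removed later. The proof in \cite{CI} expands $\E[yy^T]$ and cancels the signal term $(P_0\beta_0)(P_0\beta_0)^T$ to get the conditional variance. It then restores this term in the total second moment and regroups it with the outer product of the means. In \eqref{e:gram}, each summand appears once, already centered.

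\item Finally, the law of total variance is not needed. The shortest alternative we know uses this law, as \cite{AAR,DDG} do for Gaussian sketches. It computes a conditional mean and a conditional variance, and inserts them into a decomposition that is itself proved by expanding a square and eliminating cross terms. In our proof, the counterpart of these cross terms is the off-diagonal block of $\E[zz^T]$, which is zero by the assumption $\E[\epsilon]=0$.
\end{enumerate}

\subsection{Conditional expectation and variance}\label{s:cond}

Because the distribution of $S$ is arbitrary, Theorem~\ref{t:total} already contains the conditional moment formulas of \cite[Sections 4.2 and 4.4]{CI}.

\begin{corollary}[Uncertainty for a given sketch]\label{c:cond}
The solution of \eqref{e:sketch} satisfies $\E[\bt\mid S]=P_0\beta_0$ and
\[
\Var[\bt\mid S]=\sigma^2(\Xd P)(\Xd P)^T=\Var[\bh]+\sigma^2\Xd(PP^T-P_X)(\Xd)^T.
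\]
\end{corollary}

\begin{proof}
Fixing $S$ leaves the distribution of $\epsilon$ unchanged. Apply Theorem~\ref{t:total} and \eqref{e:gram} to a constant $S$, for which both moments exist.
\end{proof}

\begin{corollary}[Uncertainty under rank preservation]\label{c:rank}
Suppose that the event $\mathcal A\equiv\{\rank(SX)=p\}$ has positive probability. Then $\E[\bt\mid\mathcal A]=\beta_0$ and
\[
\Var[\bt\mid\mathcal A]=\Var[\bh]+\sigma^2\Xd\big(\E[PP^T\mid\mathcal A]-P_X\big)(\Xd)^T,
\]
each whenever the moment on its left exists.
\end{corollary}

\begin{proof}
Conditioning on $\mathcal A$ changes only the distribution of $S$, preserves independence, and makes $P_0=I$. Apply Theorem~\ref{t:total} to this distribution.
\end{proof}

\subsection{Existence of the moments}\label{s:exist}

The statement in \cite{CI} takes the existence of the moments for granted. Lemma~\ref{l:factor} gives an exact criterion.

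\begin{corollary}[Finite moments]\label{c:exist}
For $q\in\{1,2\}$, we have $\E\|\bt\|_2^q<\infty$ if and only if $\E\|P\|_F^q<\infty$.
\end{corollary}

\begin{proof}
Let $a_i^T$ be row $i$ of $\Xd P$. By Lemma~\ref{l:factor}, $\bt_i-a_i^T\epsilon$ is bounded. For fixed $a$, the Gaussian variable $a^T\epsilon$ has the distribution of $\|a\|_2\,\epsilon_1$, so Tonelli's theorem gives
\[
\E|a_i^T\epsilon|^q=\E\|a_i\|_2^q\;\E|\epsilon_1|^q.
\]
Hence $\bt$ has a finite $q$th moment exactly when $\Xd P$ does. Each of $\Xd P$ and $P=X(\Xd P)$ is a fixed linear image of the other.
\end{proof}

Corollary~\ref{c:exist} shows that the two sides of the variance identity exist for exactly the same sketching schemes. If the total expectation is instead read as the iterated integral $\E[\E[\bt\mid S]]$, then its formula holds for every scheme, by Corollary~\ref{c:cond}. Thus, Theorem~\ref{t:total} loses no generality.

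Two examples with $n=2$ and $p=r=1$ show that the hypotheses we made explicit cannot be omitted.
\begin{enumerate}
\item \emph{Existence.} Let $X=e_1$ and $S=[\,g_1\ \ g_2\,]$, with independent standard Gaussian entries. Then $P$ has the Cauchy entry $g_2/g_1$, so $\bt$ is not integrable.
\item \emph{Independence.} Let $X=[\,1\ \ 1\,]^T$, and let $S$ select the row with the larger response. Then $P_0=1$, yet $\bt=\beta_0+\max(\epsilon_1,\epsilon_2)$ is biased.
\end{enumerate}

\section{Mean Squared Error Decompositions}\label{s:risk}

Centering the factorization at the mean produced the variance. Centering it at $\beta_0$ produces the estimation and prediction errors.

\begin{corollary}[Total mean squared error and predictive risk]\label{c:risk}
If $\Var[\bt]$ exists, then
\begin{align*}
\E\|\bt-\beta_0\|_2^2&=\E\|(I-P_0)\beta_0\|_2^2+\sigma^2\,\E\|\Xd P\|_F^2,\\
\E\|X\bt-X\beta_0\|_2^2&=\E\|X(I-P_0)\beta_0\|_2^2+\sigma^2\,\E\|P\|_F^2.
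\end{align*}
\end{corollary}

\begin{proof}
For a fixed matrix $L$ with $p$ columns, taking traces in \eqref{e:avg} gives $\E\|LM_{\beta_0}z\|_2^2=\E\|LM_{\beta_0}\|_F^2$. Choose $L=I$ and $L=X$, and separate the first column from the others.
\end{proof}

The first identity agrees with \cite[Section 6]{CI}. The second has the same form as the fixed-sketch expression in \cite[Lemma 1]{RM}. It corrects the corollary on total predictive risk in Section~6 of the arXiv version of \cite{CI}, which has $\|(\E[PP^T]-P_X)X\beta_0\|_2^2$ in place of $\E\|X(I-P_0)\beta_0\|_2^2$.

To see that a correction is needed, take $X=e_1\in\R^2$, $S=[\,1\ \ 1\,]$, and $\beta_0\ne0$. Then $\bt=\beta_0+\epsilon_1+\epsilon_2$ has predictive risk $2\sigma^2$, whereas that corollary gives $2\sigma^2+\beta_0^2$. The total uncertainty theorem is unaffected.

\section{Discussion}

We derived the total expectation and variance of the sketched solution by writing its deviation from the mean as $Mz$, with $z$ isotropic and independent of $M$. The earlier arguments are also elementary, and all of them, like ours, rest on averaging over the noise. The saving is that this average is now the single substitution $\E[zz^T]=I$, after which nothing has to be recombined. Varying the distribution of $S$ gives the conditional results, and varying the center $c$ gives the mean squared errors.

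\begin{thebibliography}{9}

\bibitem{AAR}
D. Ahfock, W. J. Astle and S. Richardson (2017).
Statistical properties of sketching algorithms. arXiv:1706.03665.

\bibitem{BG}
G. W. Bohrnstedt and A. S. Goldberger (1969).
On the exact covariance of products of random variables.
\emph{Journal of the American Statistical Association} 64, 1439--1442.

\bibitem{CI}
J. T. Chi and I. C. F. Ipsen (2018).
A projector-based approach to quantifying total and excess uncertainties for sketched linear regression. arXiv:1808.05924.

\bibitem{DDG}
S. Das, S. Das Gupta and K. Goswami (2026).
Sketching in regression: Sketchy in practice? arXiv:2611.02808.

\bibitem{DL}
E. Dobriban and S. Liu (2019).
Asymptotics for sketching in least squares regression.
\emph{Advances in Neural Information Processing Systems} 32, 3675--3685.

\bibitem{G}
L. A. Goodman (1960).
On the exact variance of products.
\emph{Journal of the American Statistical Association} 55, 708--713.

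\bibitem{MMY}
P. Ma, M. W. Mahoney and B. Yu (2015).
A statistical perspective on algorithmic leveraging.
\emph{Journal of Machine Learning Research} 16, 861--911.

\bibitem{RM}
G. Raskutti and M. W. Mahoney (2014).
A statistical perspective on randomized sketching for ordinary least-squares. arXiv:1406.5986.

\bibitem{V}
R. Vershynin (2010).
Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\end{thebibliography}
\end{document}
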